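# Shortest Paths with Few Node Failures: A Short Proof When Nodes May Repeat, and Hardness When They May Not

Claude

*Autonomous unpublished manuscript*

Suppose that a sequence of nodes from $s$ to $t$ is fixed in advance in a complete network with nonnegative lengths, and that failed nodes are later skipped. Of the nodes, $n$ may fail and $m$ never do. Jaillet's main theorem on this problem states that a sequence of minimum expected length can be found in time $O(n^3)$ when $m=2$ and at most one node fails. His procedure may return a sequence with repeated nodes. Allowing such repetitions, we derive the theorem from a one-line identity. The same argument gives time $O(n^k(n+m)^2)$ for at most $k$ failures, with $k$ fixed and a node invariant law; this agrees with his general bound when $m=O(n)$. We then show that the allowance is necessary: if repetitions are forbidden, the single-failure problem is NP-hard. Finally, we give a condition on the ratio of the lengths under which our time bounds also hold without repetitions.

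## 1. INTRODUCTION

In a priori optimization, one chooses a solution before knowing which parts of a network will be available, and then repairs it by a fixed rule (see [2, 3] for surveys). Jaillet [8] studied the Probabilistic Shortest Path Problem (PSPP), in which the rule is to skip failed nodes. His main result [8, Theorem 2] is an $O(n^3)$ procedure for the case in which only $s$ and $t$ are reliable and at most one of the other $n$ nodes fails. For $m$ reliable nodes and at most $k$ failures, he states the bound $O(mn^{k+1}+n^{k+2}+m^2)$ [8, Theorem 3].

His proof, the only one we know of, has three parts: a closed formula for the expected length with three families of coefficients, an auxiliary network with six types of arcs, and a comparison of the two in three cases. We keep his plan of running Dijkstra's algorithm on tuples of nodes. We compute, however, only the cost of *appending one node*. The closed formula and the comparison then disappear, and one type of arc suffices.

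The statement itself needs a correction. The formula in [8] treats the nodes of a path as distinct, but the auxiliary network does not enforce this. The theorem therefore has two readings, and we settle both. Lengths are nonnegative throughout, as the use of Dijkstra's algorithm in [8] already requires.

- If nodes may repeat, the $O(n^3)$ theorem is true (Theorem 1).
- If nodes must be distinct, it is false unless P = NP (Theorem 3). It remains true when the ratio of the largest length to the smallest is at most $2(n-2)$ (Theorem 4).

For fixed $k$, with repetitions allowed, we obtain $O(mn^{k+1}+n^{k+2}+m^2n^k)$ (Theorem 2). This falls short of the bound stated in [8] when $m$ is much larger than $n$. The argument of [8] has a second gap in that case, and the stated bound would yield an $O(r^{5/2})$ algorithm for minimum-weight triangle on $r$ nodes (Proposition 1).

Several ideas used here come from elsewhere. Pairs of nodes as states go back to Caldwell's work on turn penalties [4]. Our single-failure network has essentially the form used by Rostami et al. [10] for the adjacent quadratic shortest path problem. Hu and Sotirov [7] showed that this network can produce repeated nodes, and that problem is NP-hard for simple paths [7, 9]. Their reductions do not apply directly to the PSPP, whose turn costs are dictated by the arc lengths. For several failures we use the move-to-front rule of list updating (see [12]).

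Section 2 contains the short proof and its generalization, Section 3 treats simple paths, and Section 4 discusses the results.

## 2. THE PROBLEM WITH REPEATED NODES ALLOWED

### 2.1. Notation and Assumptions

The network is complete and directed, with lengths $d(u,v)\ge 0$ and the convention $d(v,v)=0$. It has $m$ *black* nodes, including $s$ and $t$, and $n\ge1$ *white* nodes. A random set $F$ of white nodes fails, and all other nodes *work*. We assume that $|F|\le k$, where $k\le n$ is a constant. As in [8], the law is *node invariant*: it is given by the numbers $\pi_j=\Pr(|F|=j)$, and sets of equal size are equally likely. Arithmetic operations take unit time.

A *route* is a sequence of nodes $c=(v_0,\dots,v_\ell)$ with $v_0=s$ and with consecutive entries distinct. It is an *$s$–$t$ route* if $v_\ell=t$, and a *simple path* if, in addition, all its entries are distinct. Its length $L_c$ is obtained by deleting the entries that lie in $F$ and summing $d$ over consecutive remaining entries. We write $cw$ for $c$ with the node $w$ appended.

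The algorithms use one outside result: in a digraph $(V,E)$ with nonnegative lengths, shortest paths from one node to all others can be found in time $O(|E|+|V|\log|V|)$ [5].

### 2.2. Polynomial Procedures

#### 2.2.1. A Single Failure

**Theorem 1.** *If $m=2$, lengths are nonnegative, and at most one node fails, then an $s$–$t$ route of minimum expected length can be found in time $O(n^3)$.*

*Proof.* Let $q_v=\Pr(v\in F)$; this is $\pi_1/n$ for white nodes and $0$ for black ones. Take a route $c$ whose last two entries are $(u,v)$, using $(s,s)$ for the route $(s)$, and append $w\ne v$. If $w$ fails, the length does not change. If $v$ fails, then $u$ and $w$ work, and the length grows by $d(u,w)$. Otherwise it grows by $d(v,w)$. These events are disjoint, so

$$E[L_{cw}]-E[L_c]=(1-q_v-q_w)\,d(v,w)+q_v\,d(u,w). \tag{1}$$

Form a network whose nodes are $(s,s)$ and the ordered pairs of distinct nodes. For each $w\neq v$, join $(u,v)$ to $(v,w)$ by an arc whose length is the nonnegative number (1). Following an arc amounts to appending a node. Hence walks from $(s,s)$ correspond to routes, and by (1) the length of a walk is the expected length of its route. A shortest walk from $(s,s)$ to the set of pairs ending in $t$ therefore solves the problem. There are $O(n^2)$ nodes and $O(n^3)$ arcs, so it is found in time $O(n^3)$. ∎

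**Remarks.**

1. The network of [8] represents exactly those $s$–$t$ routes whose inner entries are white and in which any three consecutive entries are distinct. To optimize over that class, keep only the arcs with $v\ne t$ and $w\notin\{s,u\}$. The proof is otherwise unchanged.
2. Node invariance plays no role in (1), so the nodes may have different failure probabilities.

#### 2.2.2. Several Failures and More Black Nodes

In general, we remember just enough of a route to be sure of finding its last working entry.

Call a list of distinct nodes *safe* if it contains a black node or has at least $k+1$ nodes. A safe list always contains a working node. To *trim* a safe list is to keep its shortest safe initial segment, and the result is called a *state*. Let $R(c)$ list the distinct nodes of a route $c$ by their last appearance, most recent first. This list is safe because it contains $s$, and we let $\mu(c)$ be the state obtained by trimming it.

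For a state $\sigma=(x_0,\dots,x_j)$ and a node $w\neq x_0$, obtain the state $\sigma*w$ by putting $w$ in front, deleting its old copy if there is one, and trimming. Set

$$\varphi(\sigma,w)=\sum_{i=0}^{j}\Pr\bigl(x_0,\dots,x_{i-1}\text{ fail, and }x_i,w\text{ work}\bigr)\,d(x_i,w). \tag{2}$$

**Lemma 1.** *For every route $cw$,*

$$\mu(cw)=\mu(c)*w\qquad\text{and}\qquad E[L_{cw}]=E[L_c]+\varphi(\mu(c),w).$$

*Proof.* Putting $w$ in front of $\mu(c)$ and deleting its old copy gives an initial segment of $R(cw)$. This segment is safe, since it contains every node of $\mu(c)$. Trimming it therefore gives $\mu(cw)$.

Appending $w$ adds nothing if $w$ fails. Otherwise it adds $d(x,w)$, where $x$ is the last working entry of $c$. This $x$ is the first working node of $R(c)$, and it lies in $\mu(c)$ because $\mu(c)$ is safe. The expected increase is thus (2). ∎

**Theorem 2.** *For nonnegative lengths and a node invariant law with at most $k$ failures, $k$ fixed, an $s$–$t$ route of minimum expected length can be found in time $O(n^k(n+m)^2)$.*

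*Proof.* Join each state $\sigma$ to each $\sigma*w$ by an arc of length $\varphi(\sigma,w)\ge0$. By Lemma 1, walks from $(s)$ correspond to routes, and the length of a walk is the expected length of its route. A route ends in $t$ exactly when its state is $(t)$, so we need a shortest path from $(s)$ to $(t)$.

A state consists of at most $k$ white nodes followed by one further node. Hence there are $O(n^k(n+m))$ states, each with fewer than $n+m$ outgoing arcs. A probability in (2) is zero if $w\in\{x_0,\dots,x_{i-1}\}$. Otherwise it equals

$$\sum_{f=i}^{k}\pi_f\binom{n-i-b}{f-i}\Big/\binom nf,$$

where $b$ is the number of white nodes in the set $\{x_i,w\}$. Each arc length thus takes constant time, and the bound follows from [5]. ∎

### 2.3. The Dependence on the Number of Black Nodes

When $m=O(n)$, the bounds of Theorem 2 and of [8, Theorem 3] are both $O(n^{k+2})$. For larger $m$, we have $m^2n^k$ where [8] has $m^2$.

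The difference comes from a term that the construction in [8] does not account for. If a white node $y$ lies between black nodes $x$ and $z$, the expected length contains $q_y\,d(x,z)$. For $m=2$ this is the constant $q_y\,d(s,t)$, which can be shared between two arcs. In general it cannot be written as a length of $(x,y)$ plus a length of $(y,z)$. The next result, which is not needed elsewhere, shows what a repair would entail.

**Proposition 1.** *Suppose that, for $k=1$ and all $m,n$, an optimal $s$–$t$ route can be found in time $O(mn^2+n^3+m^2)$. Then a minimum-weight triangle in a complete tripartite graph with $r$ nodes per part and nonnegative weights can be found in time $O(r^{5/2})$.*

*Proof.* Let the parts be $X,Y,Z$, let $g$ be the weight function, and put $M=1+3\max g$. We may assume that $n=\lceil\sqrt r\,\rceil\ge3$. Cover $Y$ by $O(\sqrt r)$ subsets of size $n$.

For each subset $Y'$, take $Y'$ as the white nodes and $X\cup Z\cup\{s,t\}$ as the black nodes. Let exactly one white node fail, each with probability $q=1/n$. For $x\in X$, $y\in Y'$, $z\in Z$, set $d(s,x)=d(z,t)=0$ and

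$$d(x,y)=\frac{g(x,y)}{1-q},\qquad d(y,z)=\frac{g(y,z)}{1-q},\qquad d(x,z)=\frac{M+g(x,z)}{q}.$$

Give all other arcs length $6M$.

The route $(s,x,y,z,t)$ has expected length $M+g(x,y)+g(y,z)+g(x,z)<2M$. The route $(s,x,z,t)$ has length at least $3M$. Every other $s$–$t$ route has two consecutive entries joined by an arc of length $6M$. Both work with probability at least $1/3$, so its expected length is at least $2M$.

An optimal route therefore gives a lightest triangle meeting $Y'$. Since $m=2r+2$, each of the $O(\sqrt r)$ instances is built and solved in time $O(r^2)$. ∎

This is not an impossibility proof. However, the best exponents that we know for minimum-weight triangle are only slightly below 3 (see [1, 11]).

## 3. THE PROBLEM ON SIMPLE PATHS

### 3.1. A Route That Must Repeat a Node

In this subsection and the next, $m=2$, $n\ge3$, and exactly one white node fails, chosen uniformly. A simple path $c=(v_0,\dots,v_\ell)$ then satisfies

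$$E[L_c]=0\iff d(v_i,v_j)=0\text{ whenever }j-i\in\{1,2\}. \tag{3}$$

Indeed, the arc $(v_i,v_{i+1})$ is used when some third node fails, the arc $(v_i,v_{i+2})$ is used when $v_{i+1}$ fails, and no other arc is ever used.

The following example is an analogue of [7, Example 3.3]. Take five white nodes. Give length 0 to the arcs in the table and length 1 to all others.

| Tail | $s$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Heads | 1, 2 | 2, 3 | 3, 4, 5, $t$ | 2, 4 | 2, 5 | $t$ |

The route $(s,1,2,3,4,2,5,t)$ has expected length 0. It appears in the auxiliary network of [8] as the path

$$s,\ (1,2),\ (2,3),\ (3,4),\ (4,2),\ (2,5),\ t,$$

which has length 0 and repeats no auxiliary node.

On the other hand, by (3), a simple path of expected length 0 must begin with $(s,2)$ or $(s,1)$. The first has no continuation. The second is forced to continue with $2,3,4,2$, and so repeats a node. Every simple path thus has positive expected length, and the correspondence asserted in [8, Lemma 1] fails for simple paths.

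### 3.2. The Complexity of the Single-Failure Case

We now show that no other polynomial procedure avoids this difficulty, unless P = NP.

*SIMPLE SINGLE-FAILURE PSPP*

Instance: A complete directed network with lengths in $\{0,1\}$, in which exactly one node other than $s$ and $t$ fails, chosen uniformly.

Question: Is there a simple path of expected length 0?

**Theorem 3.** *SIMPLE SINGLE-FAILURE PSPP is NP-complete.*

*Proof.* A proposed path can be checked against each of the $n$ failures, so the problem is in NP. We reduce from the following NP-complete problem [6].

*DIRECTED HAMILTONIAN PATH*

Instance: A digraph $H$ on a set $U$ of $h$ nodes.

Question: Does some directed path of $H$ visit every node exactly once?

Build a digraph $D$ with $2h+2$ layers $\{s\},A_1,B_1,\dots,A_h,B_h,\{t\}$, where $A_i=\{a_i(u):u\in U\}$ and $B_i=\{b_i(u):u\in U\}$. Its arcs are

- $s\to a_1(u)$, $\ a_i(u)\to b_i(u)$, and $b_h(u)\to t$, for all $u$ and $i$;
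- $b_i(u)\to a_{i+1}(v)$, for all arcs $(u,v)$ of $H$ and all $i<h$.

The network consists of the nodes of $D$ together with the elements of $U$, which we call *tokens*. (Like the shared nodes in the reduction of [7], each token can be used only once.) Give length 0 to the arcs of $D$. Also give length 0 to every arc between a token and a node of $D$, in either direction, except the arcs $(a_i(u),v)$ with $v\ne u$. All remaining arcs have length 1.

If $(u_1,\dots,u_h)$ is a Hamiltonian path of $H$, then

$$\bigl(s,\ a_1(u_1),u_1,b_1(u_1),\ \dots,\ a_h(u_h),u_h,b_h(u_h),\ t\bigr)$$

is a simple path, and it has expected length 0 by (3).

Conversely, let $c$ be a simple path of expected length 0. By (3), no two tokens are consecutive in $c$. Deleting the tokens therefore leaves, again by (3), a path of $D$. It has the form

$$s,\ a_1(u_1),b_1(u_1),\ \dots,\ a_h(u_h),b_h(u_h),\ t,$$

where each $(u_i,u_{i+1})$ is an arc of $H$. It remains to show that the $u_i$ are distinct.

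No three consecutive entries of $c$ lie in $D$, since the arc from the first to the third would skip a layer and have length 1. So the tokens of $c$, of which there are at most $h$, cut these $2h+2$ nodes into at most $h+1$ blocks of size at most two. Every block must then have size exactly two. Hence a token directly follows each $a_i(u_i)$, and by (3) that token is $u_i$. Since $c$ is simple, the $u_i$ are distinct. ∎

**Remark.** The reduction separates a zero optimum from a positive one. Unless P = NP, no polynomial procedure approximates the best simple path within any finite factor.

### 3.3. A Case in Which Repetitions Do Not Help

Let $d_{\min}$ and $d_{\max}$ be the smallest and largest lengths between distinct nodes.

**Theorem 4.** *In the setting of Theorem 2, suppose that $k\,d_{\max}\le 2(n-2k)\,d_{\min}$. Then a simple path of minimum expected length can be found in time $O(n^k(n+m)^2)$.*

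*Proof.* Suppose that a node $x$ occurs twice in an $s$–$t$ route $c$, and let $y$ be the entry after the earlier occurrence. Obtain $c'$ by deleting the entries from this $y$ through the later occurrence of $x$.

If $x$ works, the deletion removes a closed walk from the journey. The length then does not increase, and it drops by at least $2d_{\min}$ if $y$ also works. If $x$ fails, the deletion creates at most one new step in the journey, so the length grows by at most $d_{\max}$. Each node fails with probability at most $k/n$. Therefore

$$E[L_c]-E[L_{c'}]\ \ge\ 2\Bigl(1-\frac{2k}{n}\Bigr)d_{\min}-\frac kn\,d_{\max}\ \ge\ 0 .$$

Scan the optimal route of Theorem 2 from left to right, making such a deletion whenever a node reappears. This takes time linear in the number of entries. It leaves a simple path that is optimal among all $s$–$t$ routes. ∎

## 4. CONCLUSION AND DISCUSSION

With a bounded number of failures, the expected cost of appending a node depends only on a few recently visited nodes. For nonnegative lengths, and with repetitions allowed, this observation alone gives Jaillet's $O(n^3)$ bound, and it gives his general bound when $m=O(n)$.

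Distinctness, in contrast, is a condition on the entire route. In the deterministic problem it costs nothing, because cycles can be cut out. With failures, cutting out a cycle at $x$ changes the arc that is taken when $x$ fails. Theorem 4 shows that this change is harmless when the lengths are comparable, and Theorem 3 shows that in general it makes the problem NP-hard.

We leave open the best dependence on $m$ when black nodes greatly outnumber white ones. By Proposition 1, reaching the bound stated in [8] would also give an $O(r^{5/2})$ algorithm for minimum-weight triangle.
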